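# Causal Discovery by Conditioning on All but *k* Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning each pair of variables on all the others reveals the moral graph of a causal DAG. We determine what is revealed, in the absence of hidden variables, when a test may leave out up to *k* variables. Two DAGs agree on these tests if and only if they share a certain skeleton and certain V-structures. A positive density satisfies the corresponding independences if and only if it is a Markov random field on the nodes with more than *k* proper descendants, extended by the DAG's conditionals on the other nodes. Given faithful data and exact tests, we recover this skeleton and these V-structures without searching for separating sets. However, for every fixed *k*, it is coNP-complete to decide whether the tests determine the Markov equivalence class of a given DAG.

## 1 Introduction

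Constraint-based causal discovery infers a directed acyclic graph (DAG) from conditional independence (CI) tests. When all tests are available, it can recover the skeleton and the V-structures, and nothing more [2,3]. When conditioning sets have at most *k* elements, the recoverable structure is also known [5,6].

The Total Conditioning (TC) algorithm of Pellet and Elisseeff [1] starts at the opposite end. It conditions each pair on all other variables, which for Gaussian data takes one matrix inversion, and obtains the moral graph. It then searches other conditioning sets to remove the spurious links. We ask what lies between these two steps: *what do we learn by conditioning on all variables but k?* We answer this for every *k* and every DAG without hidden variables.

Section 2 fixes notation and discusses earlier work. Section 3 describes the recoverable structure and an algorithm that finds it. Section 4 gives two hardness results, and section 5 concludes. Formal statements and proofs are in appendix A.

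## 2 Background & Problem Statement

Let G be a DAG on a set V of n variables. We write Pa and Ch for parents and children, and Fa(v) = Pa(v) ∪ {v} for the *family* of v. The sets De(A) and An(A) of descendants and ancestors include A. A set A is *ancestral* if An(A) = A. Nodes are *adjacent* if G has an arc between them, and we reserve *link* for undirected graphs. A *V-structure* is a triple X → Z ← Y with X, Y nonadjacent.

The *moral graph* links any two nodes that lie in a common family. As in [1], Tri(X−Y) is the set of common neighbors of the ends of a link in the moral graph, and α = max |Tri(X−Y)| − 1.

For L ⊆ V∖{X,Y}, we write

⟨X,Y; L⟩ for the statement X ⫫ Y | V∖({X,Y} ∪ L),

and call |L| its *deficit*. G *implies* the statement if the corresponding d-separation holds. A distribution is *faithful* to G if its independences are exactly those that G implies. For a Gaussian with inverse correlation matrix K, the statement is equivalent to

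K_{XY} − K_{XL} (K_{LL})⁻¹ K_{LY} = 0.

Once TC has computed K, a test of deficit *k* therefore involves only a submatrix of order *k* + 2.

We call two DAGs *k-equivalent* if they imply the same statements of deficit at most *k*. The problem is to characterize this relation, to describe the distributions that satisfy these statements, and to learn what they determine without exceeding deficit *k*.

*Related Work.* The closest results concern small conditioning sets. Wienöbst and Liśkiewicz [5] compute a graph representing all DAGs faithful to the CI statements of order at most *k*. Kocaoglu [6] characterizes the associated equivalence by ancestral graphs. Complementing conditioning sets corresponds to inverting the covariance matrix [7], but it does not preserve DAG models, so these results do not transfer. The dual PC algorithm [8] interleaves tests of low and high order. To our knowledge, the information in tests of bounded deficit was known only in the extreme cases *k* = 0 and *k* ≥ n − 2.

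The observation that a separating set must avoid the descendants of common children is used in [9]. Recursive algorithms [10] and greedy ancestral search [11] give the best general test counts we know for learning the whole equivalence class, but they do not limit the deficit. Our lower bound adapts a construction from [10,12].

Verma and Pearl [13] proved that recognizing moral graphs is NP-complete. In our main hardness result a DAG is already given, and the question is whether an inequivalent one fits the same tests.

## 3 Near-Total Conditioning for Causal Discovery

The answer depends on one set for each nonadjacent pair.

**Definition 1.** The *shadow* of nonadjacent nodes X, Y is

Sh(X,Y) = De(Ch(X) ∩ Ch(Y)).

Given *k*, the pair is *light* if |Sh(X,Y)| ≤ *k*, and *heavy* otherwise. The *k-skeleton* M_k links all adjacent pairs and all heavy pairs. The *k-pattern* consists of M_k and the list of V-structures X → Z ← Y whose pair X, Y is light. The *top* T is the set of nodes with more than *k* proper descendants.

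Thus M_0 is the moral graph, and the (n−2)-pattern is the usual skeleton with its V-structures. The shadow is the unique smallest set whose omission separates the pair (Lemma 1).

Our first result describes the statistical model. A positive density p satisfies all statements of deficit at most *k* implied by G if and only if

**p = p_T · ∏_{v∉T} p(v | Pa(v)), with p_T Markov to the undirected graph M_k[T]**  (1)

(Theorem 1). Here p_T is the marginal on T, and M_k[T] is the subgraph induced on T. One statement per light pair already forces (1). In the Gaussian case, the model is a Markov random field on T together with one linear regression for each other node.

Our second result describes what can be distinguished: **two DAGs are *k*-equivalent if and only if they have the same *k*-pattern** (Theorem 2). This can be checked in polynomial time, even when *k* is part of the input.

For example, take the arcs

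X → Z ← Y,  X → W ← Z,  Y → Q ← W.

The spurious links are Y−W, with shadow {Q}, and X−Y, with shadow {Z,W,Q}. The first disappears at *k* = 1 and the second at *k* = 3. At *k* = 2, the model is p(x,y) p(z|x,y) p(w|x,z) p(q|y,w).

This example also shows that Lemma 3 of [1] needs amending. Both members of Tri(X−Y) = {Z,W} destroy the marginal independence of X and Y when conditioned on. So {Z,W} has the Collider Set property of [1], although W is not a child of Y.

To learn the *k*-pattern we could try every L with |L| ≤ *k*. It is enough, however, to guess the common children. The rest of a shadow can be read from the smaller shadows already found, using the first orientation rule of Meek [14].

**Definition 2.** Let P be an undirected graph with a list of V-structures. The set Prop_P(X,Y,C) consists of the last nodes w_r of all sequences w_{−1}, w_0, …, w_r, with r ≥ 0, such that w_{−1} ∈ {X,Y}, w_0 ∈ C, and for 0 ≤ i < r:

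- w_i and w_{i+1} are linked;
- w_{i−1} and w_{i+1} are distinct and not linked;
- w_{i−1} → w_i ← w_{i+1} is not listed.

This set is found in polynomial time by a search over ordered pairs of nodes.

**Algorithm 1.** Conditioning on all but *k* variables

```
Input:  CI tests on V, a bound k
Output: the k-pattern

 1: Γ ← graph linking X,Y whenever ⟨X,Y;∅⟩ fails;  List ← ∅
 2: compute Tri(X−Y) for each link of Γ
 3: for j = 1,…,k do
 4:   P ← a copy of (Γ, List)
 5:   for each link X−Y of P do
 6:     for each C ⊆ Tri(X−Y) with 1 ≤ |C| ≤ j do
 7:       L ← Prop_P(X,Y,C)
 8:       if |L| = j and X,Y ∉ L and ⟨X,Y;L⟩ holds then
 9:         remove X−Y from Γ
10:         add X → Z ← Y to List for each Z ∈ L
              that is linked in P to both X and Y
11: return (Γ, List)
```

For faithful data and exact tests, round j ends with the j-pattern (Theorem 3). The algorithm can therefore be stopped after any round.

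*Complexity Analysis.* Put

N_k = Σ_{X−Y} Σ_{i=1}^{k} binom(|Tri(X−Y)|, i),  (2)

where the outer sum runs over the links of the moral graph. After line 1, the algorithm performs at most kN_k = O(kn²2^α) tests. For disjoint unions of complete DAGs, every deterministic algorithm needs N_k tests (Proposition 1). The bound is therefore tight in the worst case up to the factor *k*.

If each light pair is known to have at most c common children, line 6 may be restricted to |C| ≤ c. For fixed c the cost is then polynomial, whatever *k* and the degrees are. With neither this knowledge nor a limit on the deficit, the bound of [10] is better than ours.

## 4 Hardness Results

The *k*-pattern holds all the information in the tests, but some consequences of that information are hard to extract. Say that G is *k-identified* if every DAG that is *k*-equivalent to G is Markov equivalent to it.

For every fixed *k* ≥ 0, deciding whether a given DAG is *k*-identified is coNP-complete. Deciding whether a given pair is adjacent in some *k*-equivalent DAG is NP-complete (Theorem 4). For conditioning sets of fixed size, the analogous adjacency question takes polynomial time [5].

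The absence of hidden variables matters as well. When they are allowed and *k* is part of the input, deciding *k*-equivalence is coNP-complete (Proposition 2). The proof also shows that finding a largest observed separating set is NP-hard, whereas a smallest one can be found in polynomial time [15].

*Discussion.* Near-total conditioning recovers a DAG from the bottom up. Every link of M_k with an end in a light shadow is a true arc. A spurious link persists as long as its shadow has more than *k* nodes, even if its ends are marginally independent. The independences of deficit at most *k* define the full DAG model, among positive densities, exactly when no such link remains (Corollary 1).

## 5 Conclusion

Without hidden variables, tests that omit at most *k* variables determine exactly the *k*-pattern. Among positive densities, the independences they detect define the model (1). As *k* grows, this model passes from the Markov random field of the moral graph to the DAG model. The *k*-pattern can be learned by the search over triangles proposed for TC, with propagation replacing the search for separating sets. All these results concern exact CI information, and we have not studied finite samples.

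## A Appendix: Proofs

Densities are taken with respect to a product measure. We use the following standard facts.

- **Moralization** [4]. S d-separates X and Y if and only if it separates them in the moral graph of the subgraph induced on An({X,Y} ∪ S).
- **Intersection** [4]. For a positive density, A ⫫ B | C ∪ D and A ⫫ C | B ∪ D imply A ⫫ B ∪ C | D. Consequently, the pairwise and global Markov properties of an undirected graph are equivalent for such a density.
- **Faithfulness** [3]. Every DAG has a faithful nondegenerate Gaussian distribution.
- **Markov equivalence** [2]. Two DAGs are Markov equivalent if and only if they have the same skeleton and V-structures.

A shadow consists of proper descendants of both members of its pair. This gives:

**(F)** If w has at most *k* proper descendants, every nonadjacent pair containing w is light. Hence the links of M_k at w are exactly the arcs at w.

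In particular, heavy pairs lie in T. Moreover, T is ancestral and is disjoint from every light shadow.

**Lemma 1.** *If G implies ⟨X,Y; L⟩, then X, Y are nonadjacent and Sh(X,Y) ⊆ L. If X, Y are nonadjacent, then G implies ⟨X,Y; Sh(X,Y)⟩.*

*Proof.* Adjacent nodes cannot be d-separated. For a common child Z, the path X → Z ← Y is blocked only if the conditioning set avoids De(Z). Since De(Z) contains neither X nor Y, this means De(Z) ⊆ L.

For the second claim, V∖Sh(X,Y) is ancestral and contains no common child. So X and Y are not linked in its moral graph, and its other nodes separate them. □

**Theorem 1.** *Let G be a DAG on V and p a positive density on V. The following are equivalent.*

*(a) p satisfies every statement of deficit at most k implied by G.*

*(b) p satisfies ⟨X,Y; Sh(X,Y)⟩ for every light pair.*

*(c) p has the form (1).*

*Proof.* (a) ⇒ (b) follows from Lemma 1.

(b) ⇒ (c). Starting from A = V, we remove the nodes outside T one at a time, children first. The current set A is always ancestral and contains T. We maintain the property

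X ⫫ Y | A∖({X,Y} ∪ Sh(X,Y)) for all light pairs X, Y ∈ A.  (3)

Let z ∉ T be the next node, so z has no child in A. For Y ∈ A∖Fa(z), the pair z, Y is light by (F). Its shadow is disjoint from A, because A is ancestral. So (3) gives z ⫫ Y | A∖{z,Y}, and repeated intersection gives

z ⫫ A∖Fa(z) | Pa(z).  (4)

Hence p_A = p_{A∖{z}} · p(z | Pa(z)).

To maintain (3), take a light pair X, Y ∈ A∖{z} and put S = A∖({X,Y,z} ∪ Sh(X,Y)). We need X ⫫ Y | S. If z ∈ Sh(X,Y), this is (3).

Otherwise z has no parent in the shadow and is not a common child, say Y ∉ Pa(z). Then Pa(z) ⊆ S ∪ {X}, so (4) gives Y ⫫ z | S ∪ {X}. By (3), Y ⫫ X | S ∪ {z}. Intersection now gives Y ⫫ {X,z} | S, as required.

When A = T, property (3) is the pairwise Markov property of M_k[T], since light shadows are disjoint from T. This proves (1).

(c) ⇒ (a). Suppose G implies ⟨X,Y; L⟩ with |L| ≤ *k*. Put S = V∖({X,Y} ∪ L) and A = An(V∖L), and let Γ be the moral graph of G[A].

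Every node of T has a descendant outside L, so T ⊆ A. Every heavy shadow has a node outside L, so every heavy pair has a common child in A. Therefore M_k[T] is a subgraph of Γ.

By moralization, A∖S splits into sets A₁ ∋ X and A₂ ∋ Y with no link of Γ between them. Integrating (1) over the nodes outside A, children first, gives

p_A = p_T · ∏_{v∈A∖T} p(v | Pa(v)).

By the global Markov property, p_T is the product of a function of the variables in A₁ ∪ S and a function of those in A₂ ∪ S. Each family in the product is a clique of Γ, so it lies in one of these two sets. Thus p_A splits in the same way, and A₁ ⫫ A₂ | S. □

**Corollary 1.** *The statements of deficit at most k implied by G force every positive density to factorize according to G if and only if G has no heavy pair.*

*Proof.* If no pair is heavy, condition (b) is unchanged when *k* is replaced by n, and for that value T is empty. If X, Y is heavy, take a Gaussian whose only nonzero correlation is between X and Y. It satisfies (b), but no conditioning set makes X and Y independent. □

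**Lemma 2.** *Let X, Y be nonadjacent, with set of common children C and |Sh(X,Y)| ≤ j + 1. If P is the j-pattern, then Prop_P(X,Y,C) = Sh(X,Y).*

*Proof.* Every node of the shadow has at most j proper descendants, so (F) applies to it with j in place of *k*.

Take a sequence as in Definition 2. We show by induction that w_{i−1} → w_i is an arc and that w_i lies in the shadow. This holds for i = 0. If it holds for i, the link w_i−w_{i+1} is an arc by (F). The pair w_{i−1}, w_{i+1} is not linked, so it is light. An arc w_{i+1} → w_i would therefore give a listed V-structure. Hence w_i → w_{i+1}.

Conversely, let w lie in the shadow, and take a shortest directed path w_0 → … → w_r = w from C. If r = 0, we are done. Otherwise w_1 ∉ C, so w_1 is not a child of some w_{−1} ∈ {X,Y}. By acyclicity, w_{−1} and w_1 are nonadjacent. For i ≥ 1, the nodes w_{i−1} and w_{i+1} are nonadjacent because the path is shortest.

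Each of these pairs contains a node of the shadow, so by (F) none is linked. None of the consecutive triples is a V-structure. The sequence thus satisfies Definition 2. □

**Theorem 2.** *For DAGs G and H on V, the following are equivalent.*

*(a) G and H are k-equivalent.*

*(b) They have the same light pairs, with the same shadows.*

*(c) They have the same k-pattern.*

*Proof.* (a) ⇒ (b). By Lemma 1, a pair is light exactly when some ⟨X,Y; L⟩ with |L| ≤ *k* is implied. Its shadow is then the smallest such L.

(b) ⇒ (a). A Gaussian faithful to G satisfies condition (b) of Theorem 1 for G, and hence for H. It therefore satisfies all statements of deficit at most *k* implied by H. By faithfulness, G implies them too. The reverse inclusion is symmetric.

(b) ⇒ (c). The light pairs determine M_k. For a light pair X, Y, a node Z is a common child exactly when it lies in Sh(X,Y) and is linked to both X and Y. Indeed, these links are arcs by (F), and they point to Z by acyclicity.

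(c) ⇒ (b). The *k*-pattern gives the light pairs and their common children. Lemma 2 with j = *k* gives their shadows. □

**Theorem 3.** *Given exact CI tests for a distribution faithful to a DAG G on V, Algorithm 1 returns the k-pattern of G. It performs at most n(n−1)/2 + kN_k tests, all of deficit at most k.*

*Proof.* By Lemma 1, line 1 gives the 0-pattern. Suppose that P is the (j−1)-pattern.

If the test in line 8 succeeds, then X, Y are nonadjacent and Sh(X,Y) ⊆ L by Lemma 1. As X−Y is a link of P, we have |Sh(X,Y)| ≥ j = |L|, so L is the shadow. Its nodes have at most j − 1 proper descendants, so their links in P are arcs by (F). Line 10 therefore lists exactly the common children.

Conversely, suppose |Sh(X,Y)| = j. The set of common children is nonempty, lies in Tri(X−Y), and has at most j elements. Line 6 tries it. By Lemma 2, line 7 returns the shadow, and the test succeeds by Lemma 1.

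Round j thus ends with the j-pattern. It performs at most N_k tests, each of deficit j. □

**Proposition 1.** *Consider a deterministic algorithm that tests pairs of variables, with arbitrary conditioning sets, and returns the k-pattern of every DAG. On a disjoint union of complete DAGs it performs at least N_k tests, even if it is given the moral graph.*

*Proof.* Take a component B, a pair X, Y ∈ B, and a set L ⊆ B∖{X,Y} with 1 ≤ |L| ≤ *k*. Put S = B∖({X,Y} ∪ L). Reorder B as S, X, Y, L, and draw all forward arcs except X → Y. This preserves the moral graph and changes the *k*-pattern.

The only tests whose answers change are the tests of X, Y whose conditioning set meets B exactly in S. The algorithm must perform one of them. The N_k choices of pair and L give disjoint sets of tests. □

**Lemma 3.** *From a CNF formula φ one can construct in polynomial time a DAG G and a nonadjacent pair with the following properties.*

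- *If φ is unsatisfiable, every DAG with the same moral graph as G is Markov equivalent to G.*
- *If φ is satisfiable, the pair is adjacent in some DAG with that moral graph.*

*Proof.* We may assume that no clause repeats a variable and that any two clauses share at most one variable. To arrange the latter, split each variable into at least three copies, use a different copy for each occurrence, and add a cycle of implications through the copies, as in [16].

*Construction.* Let m be twice the total number of clauses and variables. Create a hub h, *keys* s_1, …, s_m, and *tokens* t_1, …, t_m, with indices modulo m. Add one more token c for each clause. Assign the keys with odd index bijectively to the clauses and variables. Each key has *options*, which are sets of tokens:

| Key s_i | Off option | On options |
|---|---|---|
| i even | {t_i} | {t_{i+1}} |
| key of clause c | {t_i, c} | {t_{i+1}} |
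| key of variable x | {t_i} | {t_{i+1}} ∪ {c : x ∈ c} and {t_{i+1}} ∪ {c : ¬x ∈ c} |

Let F be the union of the cliques {h, s_i} ∪ O, over all keys s_i and all their options O. No two keys are linked, and no two of the t_i are linked. Moreover:

**(∗)** A clique of F containing s_i and t_i lies in {h, s_i} ∪ O for the off option O of s_i. A clique containing s_i and t_{i+1} lies in {h, s_i} ∪ O for an on option O of s_i.

To see this, note that a key with even index is linked to no clause. For odd i, all links from t_i or t_{i+1} to clauses come from options of s_i. Finally, two linked clauses share a literal and have only one variable in common, so they cannot contain x and ¬x respectively.

We obtain a graph M from F in two steps.

1. For each link u−v of F that does not join h to a token, add a new node q_{uv} linked to u and v.
2. Join h to each token by a path of length three through two new nodes. These paths form a tree B.

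Suppose we choose one option O_i for each key, so that every token is in some chosen option. Direct B away from h, and set Pa(s_i) = {h} ∪ O_i and Pa(q_{uv}) = {u,v}. This DAG has moral graph M: its families are cliques of M, the keys' families cover the links from h to tokens, and the other families cover all remaining links.

Let G be the DAG given by the off options. The nodes s_1 and t_2 are nonadjacent in G. A satisfying assignment selects on options that cover all tokens, and so gives a DAG with moral graph M and the arc t_2 → s_1. This proves the second property.

*Other DAGs with moral graph M.* Let H be any such DAG, and let n be its number of nodes. Call the following links *special*:

- the links of B;
- one link q_{uv}−u at each node q_{uv};
- the m links h−t_i.

There are exactly n − 1 special links, and no clique contains two of them. Indeed, links of B lie in no triangle, a clique containing q_{uv} lies in {q_{uv}, u, v}, and no two t_i are linked.

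Fix a topological order of H. Every special link lies in the family of a node other than the first. By counting, each of these n − 1 families contains exactly one special link, and each special link lies in exactly one of them. We say that a node *owns* the special link in its family.

A family containing the link q_{uv}−v must also contain a special link, so it equals {q_{uv}, u, v}. This is therefore the family containing q_{uv}−u. The family of the second node of the order has two elements, so it is a link of B or some h−t_i. In both cases the first node lies in B.

Consequently each q_{uv} owns a link, which must be q_{uv}−u. Each key s_i also owns a link, and the only remaining possibilities are h−t_i and h−t_{i+1}. Its family is then a clique of F. The keys use up all m links h−t_i, so the families of the nodes of B, apart from the first node, are the links of B. In particular, each link h−c lies in the family of a key.

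If s_i owns h−t_{i+1}, then s_{i+1} must own h−t_{i+2}. Going around the cycle leaves two cases.

*Every s_i owns h−t_{i+1}.* By (∗), the tokens in each key's family lie in one of its on options. Every clause is covered, so the options of the variable keys define a satisfying assignment.

*Every s_i owns h−t_i.* By (∗), only the key of c can cover h−c. Hence all keys have the same parents as in G. So H differs from G only in the orientation of B, where no node has two parents. It has the same skeleton and V-structures as G.

If φ is unsatisfiable, only the second case is possible. □

**Theorem 4.** *Fix k ≥ 0. Deciding whether a given DAG is k-identified is coNP-complete. Deciding whether a given pair is adjacent in some DAG k-equivalent to a given DAG is NP-complete.*

*Proof.* By Theorem 2, a *k*-equivalent DAG can be verified in polynomial time. This gives membership in both classes.

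For hardness, take G and M from Lemma 3. For a DAG H with moral graph M, let H⁺ be obtained by giving every node *k* new children that have no other neighbors. Its moral graph M⁺ does not depend on H. Every nonempty shadow in H⁺ has more than *k* nodes, so the *k*-pattern is M⁺ with an empty list. By Theorem 2, H⁺ is *k*-equivalent to G⁺.

Conversely, any DAG H′ that is *k*-equivalent to G⁺ has moral graph M⁺. The new nodes lie in no triangle of M⁺, so their links are arcs and they belong to no V-structure. Deleting them leaves a DAG H with moral graph M. If H is Markov equivalent to G, then H′ is Markov equivalent to G⁺.

By Lemma 3, G⁺ is *k*-identified exactly when φ is unsatisfiable. Likewise, s_1 and t_2 are adjacent in a DAG *k*-equivalent to G⁺ exactly when φ is satisfiable. □

For the last result, a DAG may have hidden nodes outside V. The statements ⟨X,Y; L⟩ still involve V only.

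**Proposition 2.** *With hidden nodes allowed and k part of the input, deciding k-equivalence is coNP-complete.*

*Proof.* A statement on which the DAGs disagree certifies inequivalence. For hardness, we reduce from the question whether a graph (U,E) has a vertex cover of size at most r.

The observed nodes are X, Y, the nodes of U, and a node a_{e,u} for each edge e and each end u of e. Draw the arcs a_{e,u} → u. For each e = uv, add the path

X ← λ_{e,1} → a_{e,u} ← λ_{e,2} → a_{e,v} ← λ_{e,3} → Y  (5)

with three hidden nodes. Call this DAG G. Let G′ have one more hidden node λ, with children X and Y. Put *k* = |E| + r.

Suppose C is a cover with |C| ≤ r. Let L consist of C and, for each e, one node a_{e,u} with u ∈ C. This set is closed under descendants, so any path from X to Y that meets it is blocked at a collider in L. On an unblocked path that avoids L, all observed inner nodes must be colliders. Such a path has the form (5), but each of those meets L. Hence G implies ⟨X,Y; L⟩, whereas G′ does not.

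Suppose there is no such cover. Take any L ⊆ V with |L| ≤ *k*, and put A = An(V∖L) in G. If every edge e had an end u with {a_{e,u}, u} ⊆ L, then L ∩ U would be a cover of size at most r. So some e = uv has both a_{e,u} and a_{e,v} in A.

The nodes λ_{e,1}, λ_{e,2}, λ_{e,3} then form a path of unconditioned nodes in the moral graph of G[A]. The corresponding moral graph for G′ differs at most by the node λ, and each neighbor of λ lies on this path or is linked to it. Any route through λ can therefore use this path instead. By moralization, G and G′ agree on every statement that omits L. □

## References

1. Pellet, J.-P., Elisseeff, A.: A partial correlation-based algorithm for causal structure discovery with continuous variables. IDA (2007)
2. Verma, T., Pearl, J.: Equivalence and synthesis of causal models. UAI (1990)
3. Spirtes, P., Glymour, C., Scheines, R.: Causation, Prediction, and Search, 2nd edn. MIT Press (2000)
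4. Lauritzen, S.L.: Graphical Models. Oxford University Press (1996)
5. Wienöbst, M., Liśkiewicz, M.: Recovering causal structures from low-order conditional independencies. AAAI (2020)
6. Kocaoglu, M.: Characterization and learning of causal graphs with small conditioning sets. NeurIPS (2023)
7. Lněnička, R., Matúš, F.: On Gaussian conditional independence structures. Kybernetika 43, 327–342 (2007)
8. Giudice, E., Kuipers, J., Moffa, G.: The dual PC algorithm and the role of Gaussianity for structure learning of Bayesian networks. International Journal of Approximate Reasoning 161 (2023)
9. Pellet, J.-P., Elisseeff, A.: Using Markov blankets for causal structure learning. JMLR 9, 1295–1342 (2008)
10. Mokhtarian, E., Elahi, S., Akbari, S., Kiyavash, N.: Recursive causal discovery. arXiv:2403.09300 (2024)
11. Franquesa Monés, M., Zhang, J., Uhler, C.: On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844 (2026)
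12. Zhang, J., Shiragur, K., Uhler, C.: Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759 (2024)
13. Verma, T., Pearl, J.: Deciding morality of graphs is NP-complete. UAI (1993)
14. Meek, C.: Causal inference and causal explanation with background knowledge. UAI (1995)
15. van der Zander, B., Liśkiewicz, M., Textor, J.: Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. Artificial Intelligence 270, 1–40 (2019)
16. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8, 85–89 (1984)
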